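\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{qst}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rstr}{{\upharpoonright}}

\title{The phases of $\epsilon$-saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\eps$-saturation of a hypothesis class is its closure under weighted votes whose dissent is below $\eps$ at every point. Malliaris, Medrano Mart\'in del Campo and Moran asked whether the saturation of a Littlestone class can have infinite Littlestone dimension but finite VC dimension. We prove that in VC dimension $d$ this is possible precisely when $1/(d+1)<\eps\le 1/3$, and that in this range \emph{every} VC class has all its finite restrictions inside one such saturation. For small $\eps$ we prove that any number of rounds of voting can be replaced by a single vote of error $(1+o(1))d\eps$. This is optimal, including the constant, and holds for graphs as well. We also locate the transition for each individual Littlestone class and its restrictions: it occurs at the reciprocal of an integer read from indiscernible sequences.
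\end{abstract}

\setcounter{tocdepth}{1}
\maketitle

\section{Introduction}

In model theory, a limit of limits of realized types is again a limit of realized types, so one passes to limits only once. In learning theory the counterpart of a limit is a nearly unanimous vote, and here repetition matters. Each round of voting may add $\eps$ to the error, and after $1/\eps$ rounds the union bound says nothing. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} call the outcome of all rounds the $\eps$-saturation $\mch_\infty(\eps)$ of the class $\mch$. For a Littlestone class of VC dimension $d$, they show that $\mch_\infty(\eps)$ is Littlestone when $\eps<1/(Cd)$, and that it may have infinite VC dimension when $\eps>1/(d+1)$. Their first open question is whether there is a third outcome, with finite VC dimension but infinite Littlestone dimension. In Shelah's language: can voting create order without creating independence?

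We show that it can, and that it then creates everything which finite VC dimension allows. Let $d\ge3$ and let $\mcc$ be any VC class, for instance thresholds or half-spaces. There is a Littlestone class of VC dimension $d$ whose saturation, for all $1/(d+1)<\eps\le1/3$, is a VC class containing every finite restriction of $\mcc$ (Theorem \ref{t:universal}). Both ends of this interval are exact (Theorem \ref{t:phases}).

For small $\eps$, iteration adds very little. For every class of VC dimension $d$, Littlestone or not, we prove that
\[ \mch_\infty(\eps)\subseteq \mch_1\bigl((1+o(1))\,d\eps\bigr)\qquad\text{as } d\eps\to0, \]
where $\mch_1$ denotes a single round of voting (Theorem \ref{t:collapse}). So however many rounds are used, the error need accumulate for only about $d$ of them. The bound is asymptotically attained. It also holds for the two-sided saturation of graphs (Theorem \ref{t:graphs}).

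To connect these regimes, we attach to each Littlestone class an integer $w\le d$. If $\eps<1/(w+1)$, every iterated vote over every restriction of the class is a Boolean combination of boundedly many hypotheses. If $\eps>1/(w+1)$, there are arbitrarily large restrictions whose saturation contains all functions (Theorem \ref{t:critical}).

The proofs use exponential weights, Ramsey's theorem, and a construction in which hypotheses grow along directed paths.

\tableofcontents

\section{Notation}

\begin{itemize}
\item A class $\mch$ over $X$ is a nonempty set of functions $X\to\{0,1\}$, which we also treat as subsets of $X$. Both $X$ and $\mch$ may be infinite.
\item $\mch\rstr Y$ is the class of restrictions to $Y\subseteq X$. For a sequence $\bar y\in X^N$, possibly with repetition, $\mch\rstr\bar y\subseteq\{0,1\}^N$ is the set of words $(h(y_i))_{i<N}$ for $h\in\mch$.
\item A \emph{weighted set} is a finitely supported probability measure.
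\item $\vc$ and $\ldim$ are the VC and Littlestone dimensions. A \emph{VC class} or \emph{Littlestone class} is one for which the respective dimension is finite.
\item A \emph{half graph} of length $k$ consists of hypotheses $h_i$ and points $x_j$, for $i,j<k$, with $h_i(x_j)=1$ iff $i<j$.
\item Always $0<\eps<1/2$ and $d\ge1$.
\end{itemize}

\section{Preliminaries: votes, samples, Littlestone}

Nearly unanimous sets entered the subject as the good and excellent sets in the stable regularity lemma of Malliaris and Shelah \cite{MS}. The following is the closure operation of \cite[\S4]{MMM}.

\begin{defn}
The \emph{error} of a weighted set $\pi$ of hypotheses for a function $f$ at $x$ is $\pi\{h:h(x)\ne f(x)\}$. Call $f$ an \emph{$\eps$-vote} of $\mch$ if some weighted set of members of $\mch$ has error $<\eps$ for $f$ at every $x\in X$. Let $\mch_0(\eps)=\mch$, let $\mch_{n+1}(\eps)$ be the class of $\eps$-votes of $\mch_n(\eps)$, and let $\mch_\infty(\eps)=\bigcup_n\mch_n(\eps)$. The \emph{stage} of $f$ is the least $n$ with $f\in\mch_n(\eps)$.
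\end{defn}

\begin{fact}[cf.\ {\cite[\S5]{MMM}}] \label{f:basic}
Let $f\in\mch_\infty(\eps)$.
\begin{enumerate}
\item $f\rstr Y\in(\mch\rstr Y)_\infty(\eps)$ for every $Y\subseteq X$.
\item If $k\eps\le1$, then $f$ is \emph{$k$-realizable}: on any $k$ points it agrees with some member of $\mch$.
\item Hence if $\vc(\mch)\le d$ and $\eps\le1/(d+1)$, then $\vc(\mch_\infty(\eps))\le d$.
\end{enumerate}
\end{fact}

\begin{proof}
Induct on the stage. A vote restricts to a vote, and by a union bound some voter is correct on any $k$ given points.
\end{proof}

We use the Sauer--Shelah bound of $(em/d)^d$ traces on at most $m$ points, for $m\ge d$, and the next two standard facts.

\begin{fact}[\cite{Sh,Ho,ABMS}] \label{f:stable}
A class is Littlestone iff its half graphs have bounded length. If $\mch^1,\dots,\mch^p$ are Littlestone classes over one domain, then so is the class of all Boolean combinations of $h_1\in\mch^1,\dots,h_p\in\mch^p$, with dimension bounded in terms of $p$ and the given dimensions.
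\end{fact}

\begin{fact}[Relative approximations \cite{LLS,HS}] \label{f:sample}
There is an absolute constant $C\ge1$ as follows. Let $\mathcal R$ be a family of sets of VC dimension at most $d$, let $\mu$ be a weighted set of points, and let $0<\alpha,t\le1/2$. Then the uniform measure $\nu$ on some sequence of at most $Cd\alpha^{-2}t^{-1}\ln(1/t)$ points from the support of $\mu$ satisfies
\[ |\mu(A)-\nu(A)|\le\alpha\max\{\mu(A),t\}\quad\text{for all }A\in\mathcal R. \]
\end{fact}

The closest earlier results on the structure of $\mch_\infty(\eps)$ pass through $k$-realizability. Nets and the minimax theorem show that a $k$-realizable function is a single vote once $k$ is a large multiple of $d$; see Hanneke, Livni and Moran \cite[Proposition 13]{HLM} and \cite[\S7]{MMM}. With general parameters, this makes each member of $\mch_\infty(\eps)$ a vote of error $O(d\eps\log(1/d\eps))$. The lower bound for nets of Koml\'os, Pach and Woeginger \cite{KPW} shows that for $k$-realizable functions the logarithm is necessary. To remove it, we shall have to follow the successive votes.

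Recent work has sharpened nearby bounds, on stable regularity \cite{CJ}, on dual Littlestone dimension \cite{HL}, and on the capacity of one vote with a margin \cite{CLZ}. Our subject is what changes when votes are iterated.

\section{Collapse to a single vote for small $\eps$}

The goal of this section is the following. Its sharpness is shown in \S\ref{e:sharp}.

\begin{theorem} \label{t:collapse}
For every $\eta>0$ there is $t_\eta>0$ such that whenever $\vc(\mch)\le d$ and $d\eps\le t_\eta$,
\[ \mch_\infty(\eps)\subseteq\mch_1\bigl((1+\eta)d\eps\bigr). \]
\end{theorem}

By minimax, the task is to find a member of $\mch$ close to a given $f\in\mch_\infty(\eps)$ in a given measure. We walk from $f$ to one of its voters, then to a voter of that voter, and so on. Each step is short, but there may be very many steps. Our one freedom is to freeze the labels of a limited number of points. We weight the possible destinations exponentially, in the manner of \cite{LW}, and freeze a point whenever a noticeable share of the weight would change its label. Every step then leads away from nearly all the weight, and this cannot go on for a long distance.

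\begin{lemma} \label{l:walk}
Let $X$ be finite, let $\nu$ be a probability measure on $X$, and write $\rho(g,h)=\nu(g\triangle h)$. Suppose $|\mch_\infty(\eps)|\le e^R$ with $R>0$. Let $0<\alpha\le1$, and suppose $\theta:=2\eps R/\alpha\le e^{-2}$. Then for every $f\in\mch_\infty(\eps)$ there is $h\in\mch$ with
\[ \rho(f,h)\le\frac{(1+\alpha)\,\eps R}{\ln(1/\theta)-1}. \]
\end{lemma}

\begin{proof}
Put $\mck=\mch_\infty(\eps)$, $s=(1+\alpha)\eps$ and $\beta=\ln(1/\theta)/(2s)$, so that $\beta\ge1/s$. For $g\in\mck$ and $S\subseteq X$ let
\[ \Phi(g,S)=\sum_{c\in\mck,\ c\rstr S=g\rstr S} e^{\beta(\rho(c,f)-\rho(c,g))}. \]
Then $\Phi(f,\emptyset)\le e^R$, and the term $c=g$ gives
\begin{equation}\label{e:lower}
\Phi(g,S)\ge e^{\beta\rho(g,f)}\ge1.
\end{equation}
Call $x$ \emph{heavy} if the terms with $c(x)\ne g(x)$ sum to at least $\theta\,\Phi(g,S)$. Starting from $(g,S)=(f,\emptyset)$, repeat the following while $g\notin\mch$.
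\begin{itemize}
\item If some point is heavy, \emph{freeze} it: add it to $S$.
\item Otherwise \emph{move}: replace $g$ by some $g'$ of smaller stage with $g'\rstr S=g\rstr S$ and $\rho(g,g')\le s$.
\end{itemize}

Freezing multiplies $\Phi$ by at most $1-\theta$. We check that a move of length $u=\rho(g,g')$ multiplies $\Phi$ by at most $e^{-(\beta-1/s)u}$. The range of summation is unchanged, so we may assume $u>0$. Let $q_c$ be the $\nu$-proportion of $g\triangle g'$ on which $c$ differs from $g$. Then $\rho(c,g')-\rho(c,g)=u(1-2q_c)$. By convexity, since $uq_c/s\in[0,1]$, the term of $c$ is multiplied by
\[ e^{-\beta u}\,(1/\theta)^{uq_c/s}\le e^{-\beta u}\Bigl(1+\frac{uq_c}{s\theta}\Bigr). \]
As no point is heavy, the average of $q_c$, weighted by the terms of $\Phi$, is less than $\theta$. So $\Phi$ is multiplied by at most $e^{-\beta u}(1+u/s)\le e^{-(\beta-1/s)u}$.

Next we check that a move is available whenever one is called for. So far $\Phi$ has never increased, so \eqref{e:lower} gives $|S|\le R/\theta=\alpha/(2\eps)$. Draw $g'$ from a weighted set which expresses $g$ as an $\eps$-vote of hypotheses of smaller stage. It differs from $g$ somewhere on $S$ with probability at most $\alpha/2$. The expectation of $\rho(g,g')$ is less than $\eps$, so $\rho(g,g')>s$ with probability less than $1/(1+\alpha)\le1-\alpha/2$. Hence some $g'$ avoids both events.

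Frozen points are not heavy and stages decrease, so the process ends at some $h\in\mch$. The moves have total length at least $r:=\rho(f,h)$. By \eqref{e:lower}, $e^{\beta r}\le e^{R-(\beta-1/s)r}$. Thus $r\le R/(2\beta-1/s)$, which is the stated bound.
\end{proof}

In the application, the logarithm in $R$ cancels against $\ln(1/\theta)$.

\begin{proof}[Proof of Theorem \ref{t:collapse}]
Fix $0<\alpha\le1/2$ with $(1+2\alpha)/(1-\alpha)<1+\eta$. Put $t=d\eps$, assumed at most $1/2$, and let $f\in\mch_\infty(\eps)$. Only finitely many hypotheses are used in producing $f$, so we may assume $\mch$ is finite. Two points which $\mch$ does not distinguish are not distinguished by any iterated vote, so we may also assume $X$ is finite.

Let $\mu$ be any probability measure on $X$. Apply Fact \ref{f:sample} to $\{h\triangle f:h\in\mch\}$, obtaining $\nu$ with support $Z$. By Fact \ref{f:basic}, the class $(\mch\rstr Z)_\infty(\eps)$ contains $f\rstr Z$ and has VC dimension at most $d$. So its size is at most $e^{dL}$, where
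\[ L=\ln\bigl(eC\alpha^{-2}t^{-1}\ln(1/t)\bigr). \]
We use Lemma \ref{l:walk} over $Z$ with $R=dL$, so that $\theta=2tL/\alpha$. As $t\to0$ with $\alpha$ fixed, both $L$ and $\ln(1/\theta)-1$ are $(1+o(1))\ln(1/t)$. Hence, once $t$ is below a bound depending only on $\alpha$, the lemma applies and gives $h\in\mch$ with $\nu(h\triangle f)\le(1+2\alpha)t$. By the choice of $\nu$,
\[ \mu(h\triangle f)\le\frac{1+2\alpha}{1-\alpha}\,t. \]
Since $\mu$ was arbitrary, von Neumann's minimax theorem gives a weighted set of members of $\mch$ whose error for $f$ satisfies this same bound at every point.
\end{proof}

\section{Characterization of the critical $\eps$ for Littlestone classes}

In this section $\mch$ is a Littlestone class with $\vc(\mch)\le d$. An instance of a stable formula is almost constant on an indiscernible sequence \cite[Chapter II]{Sh}. The critical $\eps$ turns out to depend on the number of exceptions.

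\begin{defn}
For integers $a,b\ge-1$, not both $-1$, let $P^N_{a,b}$ be the set of words in $\{0,1\}^N$ having at most $a$ ones (\emph{small} words) or at most $b$ zeros (\emph{large} words). Call $(a,b)$ a \emph{profile} of $\mch$ if for arbitrarily large $N$ some $\bar y\in X^N$ has $\mch\rstr\bar y=P^N_{a,b}$. Put
\[ w(a,b)=\begin{cases}\max(a,b)&\text{if }\min(a,b)=-1,\\ \max(a,b)+1&\text{otherwise.}\end{cases} \]
Let $w(\mch)$ be the largest value of $w$ on a profile of $\mch$.
\end{defn}

Profiles exist, by considering constant sequences. Since $P^N_{a,b}$ shatters $a+b+1$ positions, every profile satisfies $w(a,b)\le a+b+1\le d$.

\begin{theorem} \label{t:critical}
For each $\eps$, exactly one of the following holds.
\begin{enumerate}
\item There is $p$ such that for all $Y\subseteq X$, every member of $(\mch\rstr Y)_\infty(\eps)$ is a Boolean combination of $p$ members of $\mch\rstr Y$. In particular $\mch_\infty(\eps)$ is Littlestone.
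\item There are arbitrarily large finite $Y\subseteq X$ with $(\mch\rstr Y)_\infty(\eps)=\{0,1\}^Y$.
\end{enumerate}
The first holds if $\eps<1/(w(\mch)+1)$, and the second if $\eps>1/(w(\mch)+1)$. The first also holds whenever $\eps\le1/(d+1)$.
\end{theorem}

In case (1), saturation preserves every property which passes to subclasses and to bounded Boolean combinations, a general answer to \cite[Question 13.4]{MMM}. We need three claims. The first finds profiles everywhere, using Shelah's device of exchanging adjacent letters \cite[\S II.4]{Sh}.

\begin{claim} \label{c:profile}
For all large $N$, every sufficiently long sequence in $X$ has a subsequence $\bar y$ with $\mch\rstr\bar y=P^N_{a,b}$ for some profile $(a,b)$.
\end{claim}

\begin{proof}
Let $N>d$. By Ramsey's theorem, pass to a long subsequence on all of whose increasing $2N$-tuples $\mch$ induces the same set $L$ of words.

Suppose $u01v\in L$ but $u10v\notin L$. Place $u$ on the first points of the sequence and $v$ on the last, and let $z_0,z_1,\dots$ be the points between. Every hypothesis agreeing with $u$ and $v$ is nondecreasing along the $z_i$, and for each $i$ one of them is $0$ at $z_i$ and $1$ at $z_{i+1}$. This is a long half graph, which is impossible. The same argument applies with $01$ and $10$ exchanged. So $L$ is invariant under permutations of the positions.

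It follows that no word of $L$ has more than $d$ ones and more than $d$ zeros, since otherwise $d+1$ points would be shattered. Let $a$ be the largest number of ones, not exceeding $d$, in a word of $L$, or $-1$ if there is none. Define $b$ likewise for zeros. Restricting $L$ to $N$ positions gives exactly $P^N_{a,b}$. Only finitely many pairs can arise, so for large $N$ this pair is a profile.
\end{proof}

Call $(a,b)$ \emph{tame} if $\eps(w(a,b)+1)<1$, or if equality holds and $\min(a,b)\le0$.

\begin{claim} \label{c:tame}
Let $N$ be large in terms of $a,b,\eps$. If $(a,b)$ is tame, then every $\eps$-vote of $P^N_{a,b}$ lies in $P^N_{a,b}$ and is of the same kind, small or large, as voters of total weight more than $1/2$. Otherwise the $\eps$-saturation of $P^N_{a,b}$ is $\{0,1\}^N$.
\end{claim}

\begin{proof}
Suppose $(a,b)$ is tame. Let $f$ be an $\eps$-vote, with weight $\gamma$ on large words. By symmetry assume $f$ has at least $N/2$ zeros. If $b=-1$ then $\gamma=0$. Otherwise, averaging the error over the zeros of $f$ gives $\gamma(1-2b/N)<\eps$. So $\gamma<1/2$, and in particular $a\ge0$.

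Suppose $f$ had $a+1$ ones. Each small word misses one of them, so $1-\gamma<\eps(a+1)$. For $b=-1$ this gives $\eps(a+1)>1$, and for $b=0$ it gives $\eps(a+2)>1$; both contradict tameness. For $b\ge1$ it gives
\[ 1<\eps(a+1)+\eps/(1-2b/N). \]
This fails for large $N$, since here $\eps(a+2)<1$: by tameness if $a\ge1$, and by $\eps<1/2$ if $a=0$. So $f$ is small.

Now suppose $(a,b)$ is not tame, with $a\ge b$. We generate each set $S$ of size $j>a$, by induction on $j$. If $b=-1$, its $j$ maximal proper subsets vote for it with error at most $1/j<\eps$. If $b\ge0$, these subsets and the all-ones word, equally weighted, have error $1/(j+1)$. This is below $\eps$ unless $j=a+1$ and $\eps=1/(a+2)$. In that case $b\ge1$. Spread the weight of the all-ones word evenly over the words with a single zero, placed outside $S$. The error outside $S$ drops strictly, so shifting a little more weight to these words brings every error below $\eps$.
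\end{proof}

The last claim says that a function which is not a short Boolean combination separates many pairs which $\mch$ hardly separates at all.

\begin{claim} \label{c:pairs}
There is $m$, depending only on $\mch$, as follows. If $Y\subseteq X$ and $f:Y\to\{0,1\}$ is not a Boolean combination of $4^n$ members of $\mch\rstr Y$, then there are $x_i,y_i\in Y$ for $i<n$ with $f(x_i)=1$ and $f(y_i)=0$, such that each $h\in\mch$ has $h(x_i)\ne h(y_i)$ for at most $m$ indices $i$.
\end{claim}

\begin{proof}
At step $j$, select at most $4^j$ hypotheses representing all traces of $\mch$ on the pairs already chosen. Fewer than $4^n$ hypotheses have been selected in all steps so far, so $f$ is not a function of their values. Choose $x_j,y_j$ with $f(x_j)=1$ and $f(y_j)=0$ which none of them separates.

Suppose $h$ separates the pairs $i_1<\dots<i_r$. The representative of $h$ selected at step $i_q$ separates the pair $i_{q'}$ iff $q'<q$. Read in reverse order, this is a half graph of length $r$ in the class of functions $(x,y)\mapsto h(x)\oplus h(y)$. Fact \ref{f:stable} bounds $r$.
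\end{proof}

\begin{proof}[Proof of Theorem \ref{t:critical}]
The alternatives exclude each other by Fact \ref{f:stable}. If some profile is not tame, then $\max(a,b)\ge1$, so long sequences witnessing it have no repetition. Claim \ref{c:tame} then gives (2).

Suppose all profiles are tame but (1) fails. Fix a large $N>2d+m$ and a much larger $n$. Choose $Y$ and $f\in(\mch\rstr Y)_\infty(\eps)$ to which Claim \ref{c:pairs} applies. Having trace of the form $P_{a,b}$ passes to subsequences. So after two applications of Claim \ref{c:profile} we are left with $N$ of the pairs, such that $\mch\rstr\bar x=P^N_{a,b}$ and $\mch\rstr\bar y=P^N_{a',b'}$ for tame profiles.

As $N>2d+m$, each $h\in\mch$ is small on both $\bar x$ and $\bar y$, or large on both. By Claim \ref{c:tame} this property passes to $\eps$-votes, hence to $f$. But $f$ is all ones on $\bar x$ and all zeros on $\bar y$, a contradiction.

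So (1) holds iff all profiles are tame, which gives the assertions about $w(\mch)$. If $\eps\le1/(d+1)$ then all profiles are tame, because $w(a,b)<a+b+1\le d$ when $\min(a,b)\ge1$.
\end{proof}

\section{Large $\eps$: order without independence}

Theorem \ref{t:critical} leaves no third outcome when all restrictions are considered together. However, a vote which is decisive on $Y$ may be indecisive elsewhere in $X$. This section uses additional points to block exactly the unwanted votes.

\begin{theorem} \label{t:universal}
Let $d\ge3$, and let $\mcc$ be any class of finite VC dimension $D\ge1$. There are classes $\mch\subseteq\mck$ over a common domain such that:
\begin{enumerate}
\item $\vc(\mch)=d$ and $\ldim(\mch)\le d(d+3)$;
\item $\mch_\infty(\eps)=\mck$ whenever $1/(d+1)<\eps\le1/3$;
\item each finite subset $Y$ of the domain of $\mcc$ has a copy in the domain of $\mck$ on which $\mcc\rstr Y\subseteq\mck\rstr Y$;
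\item $\vc(\mck)=O(D+d\log d)$.
\end{enumerate}
\end{theorem}

When $\eps>1/(d+1)$, a finite set with more than $d$ elements is a vote of its maximal proper subsets. Left unchecked, this growth makes the VC dimension infinite. We let sets grow only along directed paths. Each path must end in a vertex carrying one of $d+1$ names, and no name may be used twice. The names are recorded in such a way that voting cannot average them out.

Until the final proof of the section, fix a nonempty finite linearly ordered $Y$ and assume $\mcc$ is a class over $Y$.

\smallskip
\noindent\emph{The paths.} Let $T$ be a rooted tree whose leaves are the members of $\mcc$ and whose other nodes each have two children. On the vertex set $W=Y\times T$ draw the arcs
\begin{itemize}
\item $(y,u)\to(y,u')$, when $u'$ is a child of $u$;
\item $(y,c)\to(y',\mathrm{root})$, when $c$ is a leaf and $y<y'$ are consecutive elements of $c$.
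\end{itemize}
Write $O(v)$ for the set of out-neighbors of $v$. For a leaf $c$, let $T_c$ be the branch from the root to $c$, and let $W_c=Y\times T_c$. The digraph induced on $W_c$ is a disjoint union of directed paths: the path $c\times T_c$, and a path $\{y\}\times T_c$ for each $y\notin c$. Each is ordered first by $y$ and then by depth in $T$.

\smallskip
\noindent\emph{The states.} Let $\Lambda=\{0,\dots,d\}\cup\{*\}$, where $0,\dots,d$ are \emph{names} and $*$ means \emph{unnamed}. A \emph{state} is a partial function $\sigma:W\to\Lambda$ such that
\begin{itemize}
\item $\dom\sigma\subseteq W_c$ for some $c$;
\item no name is used twice;
\item if $\sigma(v)=*$, then $O(v)$ meets $\dom\sigma$.
\end{itemize}
Following arcs inside $\dom\sigma$ from any of its vertices, we reach a first named vertex. This partitions $\dom\sigma$ into at most $d+1$ \emph{blocks}. Each block is a directed path of which exactly the last vertex is named.

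\smallskip
\noindent\emph{The classes.} Write $[0,i]=\{0,\dots,i\}$. The points of our domain $X$ are the following subsets of $W\times\Lambda$, for $v\in W$ and $0\le i\le d$:
\[ \{v\}\times\{i\},\qquad \{v\}\times[0,i],\qquad \{v\}\times\Lambda,\qquad O(v)\times\Lambda\ \text{ if }O(v)\ne\emptyset. \]
Any two points are nested or disjoint, since the two-element sets $O(v)$ are disjoint pairs of siblings. For a partial function $\sigma$, let $h_\sigma$ be the set of points containing $(v,\sigma(v))$ for some $v\in\dom\sigma$. Put
\[ \mck=\{h_\sigma:\sigma\text{ a state}\},\qquad \mch=\{h_\sigma:\sigma\text{ a state},\ |\dom\sigma|\le d\}. \]
Identify $y\in Y$ with the point $\{(y,\mathrm{root})\}\times\Lambda$. A state with the single block $c\times T_c$ has trace $c$ on $Y$, and the empty state has trace $\emptyset$. Hence $\mcc\subseteq\mck\rstr Y$.

\begin{claim}
$\vc(\mch)\le d$, and each member of $\mch$ has at most $d(d+3)$ elements.
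\end{claim}

\begin{proof}
Two nested points cannot be shattered, so a shattered set consists of disjoint points. A member of $\mch$ contains at most $d$ of these. For the second assertion, each element of $W\times\Lambda$ lies in at most $d+3$ points.
\end{proof}

\begin{claim}
If $\eps>1/(d+1)$ then $\mck\subseteq\mch_\infty(\eps)$.
\end{claim}

\begin{proof}
Induct on $|\dom\sigma|$ plus the number of unnamed vertices. We may assume $|\dom\sigma|\ge d+1$. As voters take the states obtained from $\sigma$ by deleting one block. If some name $i$ is unused, fix it, and take also the states obtained by giving the name $i$ to one unnamed vertex. All of these are states, and they precede $\sigma$ in the induction. There are $d+1$ of them if all names are used, and $|\dom\sigma|\ge d+1$ of them otherwise.

At each point, at most one voter differs from $h_\sigma$. Indeed, deleting only removes points from $h_\sigma$. Naming only adds points, because any point containing $(v,*)$ contains $(v,i)$. Each point mentions at most one vertex of $\dom\sigma$, since siblings do not lie on a common branch. So two deletions cannot affect the same point, and neither can two namings. Equal weights therefore give error at most $1/(d+1)$.
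\end{proof}

\begin{claim}
If $\eps\le1/3$ then $\mch_\infty(\eps)\subseteq\mck$.
\end{claim}

\begin{proof}
Every $f\in\mck$ satisfies the following conditions, with addition in the integers.
\begin{enumerate}
\item[(a)] $f(\{v\}\times[0,i])=f(\{v\}\times[0,i-1])+f(\{v\}\times\{i\})$ for $1\le i\le d$.
\item[(b)] $f(\{v\}\times[0,d])\le f(\{v\}\times\Lambda)$.
\item[(c)] If $O(v)=\{v',v''\}$ has two elements, then $f(O(v)\times\Lambda)=f(\{v'\}\times\Lambda)+f(\{v''\}\times\Lambda)$.
\item[(d)] If the $T$-components of $v,v'$ are incomparable, then $f(\{v\}\times\Lambda)+f(\{v'\}\times\Lambda)\le1$.
\item[(e)] If $v\ne v'$, then $f(\{v\}\times\{i\})+f(\{v'\}\times\{i\})\le1$.
\item[(f)] If $f(\{v\}\times\Lambda)=1$ and $f(\{v\}\times[0,d])=0$, then $O(v)\ne\emptyset$ and $f(O(v)\times\Lambda)=1$.
\end{enumerate}
Conversely, (a)--(c) imply that $f=h_\sigma$ for a partial function $\sigma$, and (d)--(f) then say that $\sigma$ is a state. Each condition involves at most three points. By Fact \ref{f:basic}(2), they all hold throughout $\mch_\infty(\eps)$.
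\end{proof}

\begin{claim}
$\vc(\mck)=O(D+d\log d)$, independently of $Y$.
\end{claim}

\begin{proof}
Fix $m\ge D$ points. They mention a set $U$ of at most $2m$ vertices, and the trace of $h_\sigma$ on them is determined by $\sigma\rstr U$. Say $\dom\sigma\subseteq W_c$.

There are at most $2m+1$ possibilities for which $T$-components of $U$ lie on $T_c$, since the deepest one determines the others. There are at most $(2em/D)^D$ traces of $c$ on the $Y$-components of $U$. These data determine $U\cap W_c$, its division among the paths of $W_c$, and its order along each path.

For each name, the corresponding block meets $U$ in the empty set or in an interval of one of these orders. The named vertex is either the last element of that interval or lies outside $U$. This gives at most $1+2(2m)^2\le9m^2$ possibilities per name. So if the points are shattered,
\[ 2^m\le(2m+1)\,(2em/D)^D\,(9m^2)^{d+1}, \]
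whence $m=O(D+d\log d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:universal}]
Carry out the construction for each finite restriction $\mcc\rstr Y$, on pairwise disjoint domains. Add one more component, in which both classes consist of all subsets of a $d$-element set. Let $\mch$ and $\mck$ be the unions of the component classes, viewed as families of sets.

A shattered set lies in one component, and a class of sets of size at most $r$ has Littlestone dimension at most $r$. This gives (1) and (4), and (3) was noted above. A vote within a component is a vote in the union. Conversely, a member of $\mch_\infty(\eps)$ is $2$-realizable, so it is contained in one component. The restriction of $\mch$ to that component is the component's own class, since that class contains $\emptyset$. Now (2) follows from Fact \ref{f:basic}(1) and the claims.
\end{proof}

\section{Conclusions for Littlestone classes}

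We can now list the possible outcomes for every $d$ and $\eps$. This answers Questions 13.1 and 13.2 of \cite{MMM}.

\begin{theorem} \label{t:phases}
Let $\mch$ range over the Littlestone classes of VC dimension $d$.
\begin{enumerate}
\item[(a)] If $\eps\le1/(d+1)$, then $\mch_\infty(\eps)$ is always Littlestone.
\item[(b)] If $1/(d+1)<\eps\le1/3$, then $\mch_\infty(\eps)$ can be Littlestone, can be a VC class which is not Littlestone, and can have infinite VC dimension.
\item[(c)] If $\eps>\max\{1/3,1/(d+1)\}$, then $\mch_\infty(\eps)$ either is Littlestone or has infinite VC dimension, and both occur.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem \ref{t:critical}. A class over a finite domain always has Littlestone saturation. For $\eps>1/(d+1)$, the $d$-element subsets of $\mathbb N$ have a saturation of infinite VC dimension \cite[Example 12.1]{MMM}. The remaining outcome in (b) is Theorem \ref{t:universal} with $\mcc$ the class of thresholds.

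For the dichotomy in (c), let $\eps>1/3$. Then the majority of any three hypotheses is an $\eps$-vote, and we can use the interpolation argument of Baker and Pixley \cite{BP}. Let $Y$ be finite and $f\in(\mch\rstr Y)_\infty(\eps)$. We show by induction on $|Z|$ that $f$ agrees on each $Z\subseteq Y$ with a member of $\mch_\infty(\eps)$. For $|Z|\le2$ this is Fact \ref{f:basic}(2). Otherwise choose distinct $z_1,z_2,z_3\in Z$, and take the majority of three members which agree with $f$ on the respective sets $Z\setminus\{z_i\}$. Thus alternative (2) of Theorem \ref{t:critical} implies $\vc(\mch_\infty(\eps))=\infty$.
\end{proof}

\section{Collapse to a single vote for graphs}

Let $G_0$ be a graph with vertex set $V_0$, and let $\eps<1/4$. In \cite[\S9]{MMM} one obtains $G_{n+1}$, with vertex set $V_{n+1}$, by adding vertices for the weighted $\eps$-excellent sets of $G_n$ and deciding edges by majority. Loops are allowed. The union is $G_\infty(\eps)$, with vertex set $V_\infty$ and symmetric edge function $E$. We need only the following immediate consequence of excellence.
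\begin{quote}
$(*)$ Each $v\in V_{n+1}\setminus V_n$ has a weighted set $A_v$ of vertices of $V_n$ such that $A_v\{a:E(a,z)\ne E(v,z)\}\le\eps$ for all $z\in V_{n+1}$.
\end{quote}
This says nothing about vertices $z$ added at later stages, which is the difficulty. Write $\mcn(U,Z)$ for the class over $Z$ of neighborhoods of vertices in $U$, so that $\vc(G_n)=\vc(\mcn(V_n,V_n))$. Say $v$ is a \emph{$\delta$-vote of $U$ over $Z$} if its neighborhood in $Z$ is a $\delta$-vote of $\mcn(U,Z)$.

\begin{theorem} \label{t:graphs}
For every $\eta>0$ there is $t'_\eta>0$ such that whenever $\vc(G_0)\le d$ and $d\eps\le t'_\eta$, every vertex of $G_\infty(\eps)$ is a $(1+\eta)d\eps$-vote of $V_0$ over $V_\infty$. Moreover $\vc(G_\infty(\eps))\le5d$.
\end{theorem}

Below, $d\eps$ is assumed sufficiently small. By $(*)$ and induction on the stage,
\begin{equation}\label{e:later}
\mcn(V_\infty,V_n)\subseteq\mcn(V_n,V_n)_\infty(\eps')\quad\text{for all $n$ and all }\eps'>\eps.
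\end{equation}
The first claim extends a vote to a new vertex, provided that vertex is itself a vote.

\begin{claim} \label{c:transfer}
Suppose the weighted set $A$ has error at most $\gamma$ for $v$ at every vertex of $U$. Suppose $z$ is a $\delta$-vote of $U$ over a set containing $v$ and the support of $A$. Then $A$ has error at most $\gamma/(1-2\delta)$ for $v$ at $z$.
\end{claim}

\begin{proof}
Draw $a$ from $A$, and independently draw a voter $b$ of $z$. Then $E(a,b)\ne E(v,b)$ with probability at most $\gamma$. For each fixed $a$ with $E(a,z)\ne E(v,z)$, this event has probability at least $1-2\delta$.
\end{proof}

\begin{claim} \label{c:fived}
$\vc(\mcn(V_0,V_\infty))\le5d$.
\end{claim}

\begin{proof}
By \eqref{e:later} and Theorem \ref{t:collapse}, each vertex is a $\frac1{10}$-vote of $V_0$ over $V_0$. Let $m=5d$, and suppose $2^m$ vertices of $V_0$ shatter $z_1,\dots,z_m$. Independently replace each $z_i$ by a random voter. Each of the $2^m$ patterns survives with probability at least $0.9^m$. So some $m$-tuple in $V_0$ carries at least $1.8^{5d}>(5e)^d$ patterns, contradicting Sauer--Shelah.
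\end{proof}

\begin{claim} \label{c:persist}
For every $n$, $\vc(G_n)\le5d$, and for every $v\in V_n\setminus V_0$ the set $A_v$ has error $<2\eps$ throughout $V_\infty$.
\end{claim}

\begin{proof}
Induct on $n$, the case $n=0$ being trivial. For $v\in V_n\setminus V_0$, the set $A_v$ has error $<2\eps$ on $V_n$: by induction if $v\in V_{n-1}$, and by $(*)$ otherwise. Hence $\mcn(V_n,V_n)\subseteq\mcn(V_0,V_n)_\infty(2\eps)$. Claim \ref{c:fived} and Fact \ref{f:basic}(3) give $\vc(G_n)\le5d$.

Now \eqref{e:later} and Theorem \ref{t:collapse} show that each $z\in V_\infty$ is a $\frac15$-vote of $V_n$ over $V_n$. For $v\in V_n\setminus V_{n-1}$, Claim \ref{c:transfer} and $(*)$ bound the error of $A_v$ at $z$ by $5\eps/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:graphs}]
Claim \ref{c:persist} gives the bound on VC dimension, and also $\mcn(V_\infty,V_\infty)\subseteq\mcn(V_0,V_\infty)_\infty(2\eps)$. By Claim \ref{c:fived} and Theorem \ref{t:collapse}, every vertex $z$ is a $20d\eps$-vote of $V_0$ over $V_\infty$.

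To recover the sharp constant, fix $v$ and use \eqref{e:later} with $n=0$ and $\eps'$ close to $\eps$. Theorem \ref{t:collapse} gives a weighted set $A$ in $V_0$ with error at most $(1+\eta/2)d\eps$ for $v$ on $V_0$. By Claim \ref{c:transfer}, its error at any $z\in V_\infty$ is at most $(1+\eta/2)d\eps/(1-40d\eps)<(1+\eta)d\eps$.
\end{proof}

\begin{rmk}
Sampling the voters by Fact \ref{f:sample}, every neighborhood in $G_\infty(\eps)$ is the majority of the neighborhoods of $O(d)$ original vertices. If $G_0$ is stable, Fact \ref{f:stable} and the symmetry of half graphs then show in turn that $\mcn(V_\infty,V_0)$, $\mcn(V_0,V_\infty)$ and $\mcn(V_\infty,V_\infty)$ are Littlestone. This is the preservation asked about in \cite[Question 13.3]{MMM}.
\end{rmk}

\section{Examples}

\subsection{The factor $d$ is attained} \label{e:sharp}
We use a class considered in \cite[\S11.6]{MMM}. Let $k=\lfloor1/\eps\rfloor$, and let $\mch$ consist of the $d$-element subsets of a set of size $d+k$. A set with fewer than $d$ elements has at least $k+1$ one-point extensions, and is their $\eps$-vote. So $\emptyset\in\mch_d(\eps)$. But any weighted set of members of $\mch$ covers some point with weight at least
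\[ \frac d{d+k}\ge\frac{d\eps}{1+d\eps}. \]
Hence $1+\eta$ in Theorem \ref{t:collapse} cannot be replaced by a constant below $1$, for any $d$.

\subsection{Computing the critical value}
The class of sets of size at most $a\ge1$ in an infinite set $X$ has $w=a$. Adding the single hypothesis $X$ raises $w$ to $a+1$. On the other hand, divide $X$ into parts of size $d$ and take all subsets of single parts. This class has VC dimension $d$ but $w=1$, so it has no transition at all.

\section{Open questions}

Theorem \ref{t:collapse} is sharp as $d\eps\to0$, but we have not determined the accumulated error when $d\eps$ is a constant. At $\eps=1/(d+1)$, the example of \S\ref{e:sharp} has error just below $1/2$.

\begin{qst}
If $\vc(\mch)=d$, is every member of $\mch_\infty(1/(d+1))$ a weighted majority of members of $\mch$?
\end{qst}

\begin{qst}
Does Theorem \ref{t:critical} have an analogue for the saturation of stable graphs?
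\end{qst}

\end{document}
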